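# Input pruning with offsets preserves the multicover topology of arbitrary data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input pruning for unsupervised architectures is meant to keep the topology of the data. We show that this is possible for every finite data set in $\mathbb R^n$, provided each pattern may carry one real offset. Then $O(\log^3(1/\delta)/(\delta\varepsilon^2))$ weighted inputs preserve the multicover bifiltration, i.e. the regions in which a ball of given radius holds a given fraction of the data. This holds at all scales and in all homological degrees, up to a factor $1+\varepsilon$ in the squared radius and an error $\delta$ in the fraction. The bound depends neither on $n$ nor on the number of patterns. For prunings which also preserve which patterns lie in a ball, as ours do, $\Omega(1/(\delta\varepsilon^2))$ inputs are necessary in the worst case. Without individual offsets, almost all inputs may be needed.

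## 1. Introduction

The neural gas algorithm (NG) and topology representing networks [15, 16] describe data by codebooks and a neighborhood structure learned from the data. Hammer and Villmann [11] ask which input dimensions such an architecture needs. They show that the smallest set of inputs which keeps the codebooks distinct is NP-hard to approximate within any constant. They therefore propose heuristic significance measures, one of them for topology preservation, and name unlabeled tasks in which the topology is the main object as future work.

For the *cost* of a clustering there are now good guarantees. With $K$ codebooks, $O(K/\varepsilon^2)$ weighted inputs preserve all $K$-means costs up to a common additive constant [6], and $O(\log(K/\varepsilon)/\varepsilon^2)$ random projections preserve them as well [14]. Neither bound involves the number $m$ of patterns.

The guarantees for the *topology* depend on the data. Random projections preserve the persistent homology of unions of balls in dimension $O(\log m/\varepsilon^2)$ [20], or in a dimension governed by a Gaussian width [13]. The same bounds hold for the $k$-distance [1]. Projections mix all inputs, however. If original inputs are to be kept, spectral sparsification [2] gives $O(m/\varepsilon^2)$ of them. Greedy selection by secants [18] is compared with the best selection, whose size it does not bound.

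Is there a number of inputs which suffices for the topology of *every* data set? Such a number exists if two concessions are made: a fraction $\delta$ of the patterns may be misjudged at each location, and each pattern keeps one additional real number. We determine this number up to a factor $\log^3(1/\delta)$, for the notion of faithful pruning defined below, and we show that neither concession can be dropped. No manifold, sparsity or incoherence assumption is made. To our knowledge, no bound for topology preserving input selection was known which is independent of both the size and the geometry of the data.

The proof uses density nets [4], ridge leverage scores [7], the sparsification theorem of [8], and Douglas' factorization argument [9]. Storing one extra number per point goes back to the clustering literature, see [21]. The main new step is the choice of offsets which are valid at all scales at once. It combines exponentially shifted distances [17] with the counting of records familiar from least-element lists [5].

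## 2. The topology of the data

Assume patterns $x^1,\dots,x^m\in\mathbb R^n$, not necessarily distinct, are given with probabilities $p_j>0$. For a set $S$ of indices put $P(S)=\sum_{j\in S}p_j$. Write $f_j(y)=|y-x^j|^2$. The *multicover bifiltration* [19] consists of the sets
$$M(t,\mu)=\{y\in\mathbb R^n \mid P\{j: f_j(y)\le t\}\ge\mu\},\qquad t\ge0,\ \mu\in\mathbb R .$$
For equal probabilities, $M(t,1/m)$ is a union of balls, whose topology is that of a subcomplex of the Delaunay triangulation. Larger $\mu$ discards sparse regions and leads to Delaunay mosaics of higher order [10]. The family is stable under perturbations of the data if both parameters may shift [3].

A *pruning* consists of input weights $\gamma\in[0,\infty)^n$ and offsets $\rho\in\mathbb R^m$. It *retains* the inputs $I=\{i\mid\gamma_i>0\}$. Put $\langle z,z'\rangle_\gamma=\sum_{i\in I}\gamma_iz_iz_i'$ and
$$g_j(z)=|z-x^j|_\gamma^2+\rho_j,\qquad z\in\mathbb R^I .$$
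Define $M'(t,\mu)\subset\mathbb R^I$ like $M(t,\mu)$, with $g_j$ in place of $f_j$. The deleted components of a pattern enter only through its offset.

We call the pruning *$(\varepsilon,\delta)$-faithful* if there are continuous maps $\varphi:\mathbb R^n\to\mathbb R^I$ and $\psi:\mathbb R^I\to\mathbb R^n$ such that for all $y$, $z$ and $t\ge0$
$$P\{j: f_j(y)\le t,\ g_j(\varphi(y))>(1+\varepsilon)t\}\le\delta,\tag{1}$$
$$P\{j: g_j(z)\le t,\ f_j(\psi(z))>(1+\varepsilon)t\}\le\delta.\tag{2}$$

We call $M$ and $M'$ *$(\varepsilon,\delta)$-interleaved* if there are continuous $\varphi,\psi$ such that, for all $t\ge 0$ and $\mu$:

- $\varphi$ maps $M(t,\mu)$ into $M'((1+\varepsilon)t,\mu-\delta)$;
- on $M(t,\mu)$, the straight homotopy from the identity to $\psi\varphi$ stays in $M((1+\varepsilon)^2t,\mu-2\delta)$;
- the same holds with the roles of $(M,\varphi)$ and $(M',\psi)$ exchanged.

In this case the inclusion $M(t,\mu)\subset M((1+\varepsilon)^2t,\mu-2\delta)$ factors through $M'((1+\varepsilon)t,\mu-\delta)$ up to homotopy, and vice versa. Hence clusters, loops and higher homology classes which survive two shifts are neither lost nor created by the pruning.

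**Theorem 1** *For an $(\varepsilon,\delta)$-faithful pruning, $M$ and $M'$ are $(\varepsilon,\delta)$-interleaved.*

**Proof:** Take $y\in M(t,\mu)$. By (1), $\varphi(y)\in M'((1+\varepsilon)t,\mu-\delta)$. By (1) and (2), indices of probability at least $\mu-2\delta$ satisfy both $f_j(y)\le t$ and $f_j(\psi\varphi(y))\le(1+\varepsilon)^2t$. Since $f_j$ is convex, the latter bound holds on the whole segment from $y$ to $\psi\varphi(y)$. The argument for $M'$ is the same. □

## 3. Pruning methods

We use the following theorem of Cohen, Nelson, and Woodruff [8]. Here $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

> *Let $B$ be a matrix with $n$ rows, $\|B\|\le1$ and $\|B\|_F^2\le r$, where $r\ge1$. For every $\eta\in(0,1)$ there is a nonnegative diagonal matrix $\Gamma$ with $O(r/\eta^2)$ nonzero entries such that $\|B^T(\Gamma-\mathrm{Id})B\|\le\eta$.*

**Theorem 2** *Assume $\varepsilon,\delta\in(0,1/2]$. Every finite data set has an $(\varepsilon,\delta)$-faithful pruning which retains*
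$$O\!\left(\frac{\log^3(1/\delta)}{\delta\,\varepsilon^2}\right)$$
*inputs. The implied constant is absolute, and $\varphi$ and $\psi$ can be chosen linear.*

**Proof:** Put
$$\alpha=\delta/2,\qquad \eta=\varepsilon/800,\qquad L=3\ln(2/\alpha),\qquad \beta=c_0\alpha/L^3,$$
where the absolute constant $c_0\in(0,1]$ is fixed at the end. We construct in turn codebooks, input weights, the two maps, and the offsets.

**Codebooks:** Let $d(y)$ be the smallest radius of a closed ball around $y$ which holds patterns of probability at least $\alpha$. The function $d$ is $1$-Lipschitz. Put $d_j=d(x^j)$.

Go through the patterns in order of increasing $d_j$, and make $x^j$ a codebook unless an earlier codebook lies within distance $2d_j$. Denote the codebooks by $w^1,\dots,w^K$. Every $x^j$ is within $2d_j$ of a codebook. The balls of radius $d(w^l)$ around the $w^l$ are disjoint, hence $K\le1/\alpha$.

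**Input weights:** Let $e^1,\dots,e^m$ be the unit vectors of $\mathbb R^m$. Give each pattern a private extra component:
$$\beta_j=\beta d_j^2/p_j,\qquad \tilde x^j=(x^j,\sqrt{\beta_j}\,e^j)\in\mathbb R^n\oplus\mathbb R^m .$$
Let $X$ and $\tilde X$ be the matrices with columns $x^j$ and $\tilde x^j$. Put $B=X\tilde X^+$, where $\tilde X^+$ is the pseudoinverse. Since $|Xc|\le|\tilde Xc|$ for all $c\in\mathbb R^m$, we have $\|B\|\le1$ and $B\tilde x^j=x^j$.

Let $\Pi$ be the orthogonal projection onto the span of the codebooks. Then $\|\Pi B\|_F^2\le K$. Let $R$ have the columns $(\mathrm{Id}-\Pi)x^j/\sqrt{\beta_j}$. If $d_j=0$, then $x^j$ coincides with a codebook and we take the column to be zero. With $D=\mathrm{diag}(\sqrt{\beta_j})$ we obtain
$$(\mathrm{Id}-\Pi)B=RD\tilde X^+,\qquad \|D\tilde X^+\|\le1,\qquad \|R\|_F^2\le\sum_j\frac{4p_j}{\beta}=\frac4\beta .$$
Hence $\|B\|_F^2\le K+4/\beta\le5/\beta$.

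Take $\Gamma=\mathrm{diag}(\gamma)$ from the cited theorem. It retains $O(1/(\beta\eta^2))$ inputs, which is the claimed number. The symmetric matrix $Q=B^T(\Gamma-\mathrm{Id})B$ satisfies $\|Q\|\le\eta$ and
$$\langle x^j,x^k\rangle_\gamma=\langle x^j,x^k\rangle+\langle Q\tilde x^j,\tilde x^k\rangle.\tag{3}$$

**Maps:** Split $Q$ into blocks $Q_1$ on $\mathbb R^n$, $Q_2$ on $\mathbb R^m$, and $T:\mathbb R^n\to\mathbb R^m$ together with its transpose. All have norm at most $\eta$. Define
$$A=(\mathrm{Id}+Q_1)^{1/2},\qquad v^j=Ax^j+\sqrt{\beta_j}\,A^{-1}T^Te^j,\qquad h_j(y)=2\sqrt{\beta_j}\,(Ty)_j .$$
For $c\in\mathbb R^m$, equation (3) and the definition of $v^j$ give
$$\Big|\sum_j c_jx^j\Big|_\gamma^2=|AXc|^2+2\langle TXc,Dc\rangle+\langle Q_2Dc,Dc\rangle,$$
$$\Big|\sum_j c_jv^j\Big|^2=|AXc|^2+2\langle TXc,Dc\rangle+|A^{-1}T^TDc|^2 .$$
These differ by at most $(\eta+\eta^2/(1-\eta))|Dc|^2\le2\eta|Dc|^2$. We apply the following claim in both directions.

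*Claim 1. Let $a^j\in E$ and $b^j\in E'$ be vectors in Euclidean spaces with $|\sum c_ja^j|^2\le|\sum c_jb^j|^2+2\eta|Dc|^2$ for all $c$. There is a linear map $\Phi:E\to E'$ such that for every $y\in E$*
$$|\Phi y|^2-2\langle\Phi y,b^j\rangle\le|y|^2-2\langle y,a^j\rangle+\eta d_j^2$$
*holds for all $j$ outside a set of probability at most $2\beta$.*

The assignment $(\sum c_jb^j,\sqrt{2\eta}\,Dc)\mapsto\sum c_ja^j$ is a well defined linear contraction on a subspace of $E'\oplus\mathbb R^m$. Extend it by zero on the orthogonal complement, and write its adjoint as $y\mapsto(\Phi y,\omega)$. Then
$$\langle y,a^j\rangle=\langle\Phi y,b^j\rangle+\sqrt{2\eta\beta_j}\,\omega_j,\qquad |\Phi y|^2+|\omega|^2\le|y|^2 .$$
If the claimed inequality fails for $j$, then $2\sqrt{2\eta\beta_j}\,\omega_j>\eta d_j^2+|\omega|^2$. This forces $d_j>0$, $\omega\ne0$, and $8\eta\beta_j\omega_j^2>4\eta d_j^2|\omega|^2$. Hence $p_j<2\beta\omega_j^2/|\omega|^2$. Summing over these $j$ proves the claim.

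For numbers $\sigma_j$ chosen below, put
$$\kappa_j=|Ax^j|^2+\sigma_j,\qquad \rho_j=\kappa_j-|x^j|_\gamma^2 .$$
Then $g_j(z)=|z|_\gamma^2-2\langle z,x^j\rangle_\gamma+\kappa_j$. Its counterpart for the vectors $v^j$ is
$$F_j(y):=|Ay|^2-2\langle Ay,v^j\rangle+\kappa_j=|A(y-x^j)|^2+\sigma_j-h_j(y).\tag{4}$$
Let $\Phi:\mathbb R^n\to\mathbb R^I$ and $\Phi':\mathbb R^I\to\mathbb R^n$ be the maps of Claim 1, and define $\varphi=\Phi A$ and $\psi=A^{-1}\Phi'$. For every $y$ and every $z$, each of the inequalities
$$g_j(\varphi(y))\le F_j(y)+\eta d_j^2,\qquad F_j(\psi(z))\le g_j(z)+\eta d_j^2\tag{5}$$
holds outside a set of probability at most $2\beta$.

**Priorities:** By (4), it remains to find *numbers* $\sigma_j$ which imitate the *functions* $h_j$. We will evaluate $h_j$ at suitable codebooks. Each codebook involved contributes its own exceptional set, so only few of them may be relevant for any given $y$.

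*Claim 2. There are $G_1,\dots,G_K\in[0,L]$ such that for each $k$ the set*
$$N(k)=\{\,l\mid G_{l'}\le G_l+2\text{ whenever }|w^{l'}-w^k|\le|w^l-w^k|\,\}$$
*has $O(L)$ elements.*

Choose the $G_l$ independently from the exponential distribution with mean $1$. Their maximum exceeds $L$ with probability at most $Ke^{-L}\le1/8$.

Fix $k$ and reveal the $G_l$ in order of increasing distance from $w^k$. Call $l$ a *candidate* if $G_l$ is at least the previous maximum minus $2$, and a *success* if it is at least the previous maximum plus $1$. The initial maximum is $0$. Every element of $N(k)$ is a candidate. Given the past, a candidate is a success with probability at least $e^{-3}$. If all $G_l\le L$, there are at most $L$ successes.

By the Chernoff bound, for a large absolute constant $C$, the probability of more than $CL$ candidates but at most $L$ successes is at most $e^{-L}$. A union bound over $k$ leaves a total failure probability of at most $1/4$. This proves the claim.

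**Offsets:** If $d_j=0$, then $h_j=0$ and we put $\sigma_j=0$. Otherwise consider the *scales* $r=d_j,2d_j,4d_j,\dots$ of pattern $j$. Let $w_j(r)$ be a codebook $w^l$ which minimizes $|x^j-w^l|-rG_l$. Define the intervals
$$J_j(r)=\big[h_j(w_j(r))-\eta r^2,\ h_j(w_j(r))+\eta r^2\big],\qquad H_j(r)=\bigcap_{r'\ge r}J_j(r'),$$
where $r'$ ranges over the scales. The sets $H_j(r)$ increase with $r$. They are nonempty for large $r$ because there are finitely many codebooks. Choose $\sigma_j$ in the first nonempty one. Then $\sigma_j$ lies in every nonempty $H_j(r)$.

*Claim 3. For every $y$, the inequality $|\sigma_j-h_j(y)|\le64\eta\,(f_j(y)+d_j^2)$ holds outside a set of probability $O(\beta L^3)$.*

Only indices with $d_j>0$ matter. Let $w^k$ be a codebook closest to $y$. Let $r_j$ be the smallest scale of $j$ with $r_j\ge2|y-x^j|+2d_j$. Then $r_j^2\le32(f_j(y)+d_j^2)$. Since $|y-w^k|\le|y-x^j|+2d_j$, both $|y-w^k|$ and $|x^j-w^k|$ are at most $r_j$.

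Take a scale $r\ge r_j$ and let $w^l=w_j(r)$. Replacing $x^j$ by $w^k$ in the defining property of $w^l$ gives
$$|w^l-w^k|-rG_l\le|w^{l'}-w^k|-rG_{l'}+2r\qquad\text{for all }l'.$$
Hence $l\in N(k)$. The choice $l'=k$ also gives $|y-w^l|\le(L+3)r$.

Suppose $h_j(y)\notin J_j(r)$. Then $y\ne w^l$, and
$$|h_j(y-w^l)|>\eta r^2\ge\eta\,d_j\,|y-w^l|/(L+3).$$
By the definitions of $h_j$ and $\beta_j$, this implies
$$p_j<4\beta(L+3)^2\,\frac{(T(y-w^l))_j^2}{\eta^2\,|y-w^l|^2}.\tag{6}$$
Condition (6) no longer involves $r$. Since $\|T\|\le\eta$, the indices $j$ satisfying (6) for a fixed $l$ have probability at most $4\beta(L+3)^2$. Exclude them for all $l\in N(k)$. By Claim 2, this costs probability $O(\beta L^3)$.

For each remaining $j$ we have $h_j(y)\in H_j(r_j)$. This set is therefore nonempty and contains $\sigma_j$. Hence $|\sigma_j-h_j(y)|\le2\eta r_j^2$, which proves the claim.

**Faithfulness:** By (4) and Claim 3, $|F_j(y)-f_j(y)|\le65\eta(f_j(y)+d_j^2)$ outside the exceptional set. Moreover, $d_j^2\le2d(y)^2+2f_j(y)$. Put $\theta=200\eta=\varepsilon/4$, and fix $c_0$ so small that the exceptional probabilities in (5) and Claim 3 add up to at most $\alpha$. For every $y$, and for every $z$, respectively, we obtain
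$$g_j(\varphi(y))\le f_j(y)+\theta\,(f_j(y)+d(y)^2),\tag{7}$$
$$f_j(y)\le g_j(z)+\theta\,(f_j(y)+d(y)^2)\quad\text{with }y=\psi(z),\tag{8}$$
each outside a set of probability at most $\alpha$.

Condition (1) is trivial if $P\{j: f_j(y)\le t\}<\alpha$. Otherwise $d(y)^2\le t$, and (7) gives $g_j(\varphi(y))\le(1+2\theta)t$ for every nonexceptional $j$ with $f_j(y)\le t$.

For (2), let $S$ consist of the indices which satisfy (8) and $g_j(z)\le t$. If $P(S)<\alpha$, then $P\{j: g_j(z)\le t\}<2\alpha=\delta$ and we are done. Otherwise put $t'=\max_{j\in S}f_j(y)$. Then $d(y)^2\le t'$, so (8) gives $t'\le t+2\theta t'$. Hence $t'\le(1+4\theta)t=(1+\varepsilon)t$. □

After pruning, most patterns can be discarded too. The topology of any data set is thus approximated by a submatrix of bounded size, together with its weights and offsets.

**Corollary 3** *Let $s$ be the bound of Theorem 2. There are $O(s/\delta^2)$ patterns, repetitions allowed, such that the bifiltration $M''$ formed from their functions $g_j$ with equal probabilities is $(\varepsilon,2\delta)$-interleaved with $M$.*

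**Proof:** The sets $\{j: g_j(z)\le t\}$ are cut out by half-spaces from the points $((x^j_i)_{i\in I},\kappa_j)$. They have VC dimension at most $s+2$. Hence some sample of size $O(s/\delta^2)$ estimates all their probabilities within $\delta$ [12]. This gives $M'(t,\mu)\subset M''(t,\mu-\delta)$ and $M''(t,\mu)\subset M'(t,\mu-\delta)$. Combine these inclusions with Theorem 1. □

At scales well above the quantization error of a trained NG architecture, offsets are not needed. This case is much simpler.

**Proposition 4** *Assume $\varepsilon,\delta\in(0,1/2]$, and let $K$ arbitrary codebooks have mean squared quantization error $q^2$. There is a pruning with $\rho=0$ which retains $O(K/\varepsilon^2)$ inputs and satisfies (1) and (2) for all $t\ge1200\,q^2/(\varepsilon^2\delta)$.*

**Proof:** Let $\eta=\varepsilon/20$, let $\Pi$ project onto the span $U$ of the codebooks, and put $r^j=x^j-\Pi x^j$. Form a matrix from an orthonormal basis of $U$ and, unless all $r^j$ vanish, a unit column whose squared entries are proportional to $\sum_jp_j(r^j_i)^2$. Divide it by $\sqrt2$ and apply the cited theorem with accuracy $\eta/2$. Then $|u|_\gamma$ lies between $(1-\eta)|u|$ and $(1+\eta)|u|$ on $U$, and $\sum_jp_j|r^j|_\gamma^2\le2q^2$.

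By Markov's inequality, $|r^j|$ and $|r^j|_\gamma$ are at most $\eta\sqrt t$ outside a set of probability $\delta$. Let $\varphi(y)$ be the restriction of $\Pi y$ to $I$, and let $\psi(z)$ be the point of $U$ closest to $z$ with respect to $|\cdot|_\gamma$. For nonexceptional $j$, the triangle inequality shows that either map sends a point within $\sqrt t$ of $x^j$ to a point within $(1+4\eta)\sqrt t$ of $x^j$. Finally, $(1+4\eta)^2\le1+\varepsilon$. □

## 4. Hard data sets

**Biased bits:** The first data set shows that Theorem 2 is optimal up to the logarithmic factor, however the offsets are chosen. In particular, no bound is possible for $\delta=0$.

**Theorem 5** *Assume $0<\varepsilon\le1/100$ and $0<\delta\le1/400$. There is a finite data set for which every $(\varepsilon,\delta)$-faithful pruning retains $\Omega(1/(\delta\varepsilon^2))$ inputs.*

**Proof:** Put $N=\lceil100/\varepsilon^2\rceil$, $\tau=10\varepsilon$, and $u=N^{-1/2}(1,\dots,1)\in\mathbb R^N$. Let $\xi_+$ and $\xi_-$ be random vectors with independent components in $\{\pm N^{-1/2}\}$ and means $\tau u$ and $-\tau u$. They have length $1$ and variance at most $1/N\le\varepsilon^2/100$ in every direction.

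A *block* has $N$ inputs and four equally likely classes of patterns, distributed as follows:
$$A_+:\ \xi_+,\qquad A_-:\ \xi_-,\qquad B_+:\ 2u+\xi_-,\qquad B_-:\ -2u+\xi_+ .$$
The data set consists of $\lfloor1/(400\delta)\rfloor$ equally likely blocks on disjoint sets of inputs. A pattern is zero outside its block. Probability $\delta$ then amounts to at most $1\%$ of a class. It suffices to show that each block needs $1/(200\varepsilon^2)$ of its inputs.

Fix a block and put $t=2-18\varepsilon$. By Chebyshev's inequality, $f_j(u)\le t$ on $99\%$ of $A_+$ and of $B_+$. By (1), the point $z_+=\varphi(u)$ satisfies $g_j(z_+)\le(1+\varepsilon)t$ on $98\%$ of both classes.

Suppose this inequality also holds on $2\%$ of $A_-$. By (2), $y=\psi(z_+)$ satisfies
$$f_j(y)\le(1+\varepsilon)^2t\le2-13\varepsilon$$
on at least $1\%$ of $A_-$ and at least $1\%$ of $B_+$. Denote the means of these two subsets by $b_1$ and $2u+b_2$. The variance bound and the Cauchy–Schwarz inequality give $|b_1+\tau u|\le\varepsilon$ and $|b_2+\tau u|\le\varepsilon$. The means of $f_j(y)$ over the two subsets are
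$$|y-b_1|^2+1-|b_1|^2\qquad\text{and}\qquad|y-2u-b_2|^2+1-|b_2|^2 .$$
Their average is at least
$$\tfrac14|2u+b_2-b_1|^2+1-(11\varepsilon)^2\ge(1-\varepsilon)^2+1-121\varepsilon^2\ge2-4\varepsilon,$$
a contradiction. Hence $g_j(z_+)>(1+\varepsilon)t$ on $98\%$ of $A_-$.

The symmetric statements hold for $z_-=\varphi(-u)$. Consequently, $g_j(z_+)-g_j(z_-)$ is negative on $96\%$ of $A_+$ and positive on $96\%$ of $A_-$. The offset cancels in this difference, so it is a function of the retained inputs alone.

If $s'$ inputs of the block are retained, the restrictions of $\xi_+$ and $\xi_-$ to them therefore have total variation distance at least $0.92$. Their relative entropy is $s'\tau\ln\frac{1+\tau}{1-\tau}\le3s'\tau^2$. Pinsker's inequality gives $0.92^2\le\frac32s'\tau^2$, hence $s'\ge1/(200\varepsilon^2)$. □

**Sparse data:** The second data set shows that individual offsets are necessary. A common additive constant, which suffices for the $K$-means cost [6], does not suffice here.

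**Proposition 6** *Let the origin have probability $1/2$ and each of the $n$ unit vectors probability $1/(2n)$. Assume all offsets of a pruning are equal, and $M$ and $M'$ are $(\varepsilon,\delta)$-interleaved for some $\varepsilon>0$ and $\delta<1/2$. Then at least $(1-2\delta)n$ inputs are retained.*

**Proof:** The set $M(0,1/2)$ is nonempty, hence so is $M'(0,1/2-\delta)$. The common offset is therefore at most $0$. If $s$ inputs are retained, the origin then lies in $M'(0,1-s/(2n))$. Thus $M(0,1-s/(2n)-\delta)$ is nonempty, which requires $1-s/(2n)-\delta\le1/2$. □

## 5. Conclusions

Up to a factor $1+\varepsilon$ in the squared radius and an error $\delta$ in probability, the multicover topology of any finite data set is carried by $O(\log^3(1/\delta)/(\delta\varepsilon^2))$ of its inputs. All other inputs matter only through one number per pattern. This gives the topological aim of [11] a guarantee of the kind previously available for clustering costs.

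Three limitations remain. The offsets are computed from complete patterns, so Theorem 2 identifies the relevant inputs and compresses the data, but saves measurements only in the situation of Proposition 4. The lower bound of Theorem 5 concerns faithful prunings, and does not exclude smaller selections whose interleaving ignores the identity of the patterns. Finally, we do not know whether the factor $\log^3(1/\delta)$ can be removed.
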